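# Worst-case coverage of predictive-based credible intervals under exchangeability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fortini and Petrone obtain asymptotic credible intervals from the past updates of a predictive rule, assuming that the rescaled updates have a positive limiting variance. We ask what remains true under exchangeability alone. For binary sequences and all sufficiently high nominal levels, the answer is one half. Whatever the prior, the posterior probability of the interval, averaged over sample sizes on the logarithmic scale, has lower limit at least 1/2 almost surely, and one prior attains 1/2. With three values there is no such guarantee. The posterior probability of the interval can tend to zero on an event of probability arbitrarily close to one, and almost surely if countably many values are allowed. These examples meet every assumption of Fortini and Petrone except positivity of the limiting variance. For all real-valued exchangeable sequences we prove a finite-sample bound with a fourth root in place of their square root, and show that this exponent is optimal.

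## 1. Introduction

An attractive feature of the predictive approach to Bayesian statistics is that posterior uncertainty may be read from the way predictions have changed. Let $(X_n)_{n\ge1}$ be an exchangeable real-valued sequence, with directing random measure $\tilde F$ and predictive distribution functions $P_n$. Fix a point $t$. Fortini and Petrone [9] consider the updates $\Delta_n=P_n(t)-P_{n-1}(t)$ and the interval

$$
I_n(z)=\Big[P_n(t)-z\sqrt{V_n/n},\ P_n(t)+z\sqrt{V_n/n}\Big],\qquad V_n=\frac1n\sum_{m=1}^n m^2\Delta_m^2 .\tag{1.1}
$$

We call $\Gamma_n(z)=\mathbb P(\tilde F(t)\in I_n(z)\mid X_1,\dots,X_n)$ its *coverage*. Their Proposition 2.6 assumes that $\mathbb P(X_1=t)=0$ and

$$
E\big(\sup_n\sqrt n|\Delta_n|\big)<\infty,\qquad \sum_n n^2E(\Delta_n^4)<\infty,\qquad n^2E(\Delta_n^2\mid X_1,\dots,X_{n-1})\to U\ \text{ a.s.},\tag{1.2}
$$

with $U>0$. It gives $\Gamma_n(z)\to2\Phi(z)-1$ almost surely, where $\Phi$ is the standard normal distribution function. The authors present the result as a refinement of Doob's consistency theorem, which holds for every prior, and suggest that their conditions might be relaxed. Our aim is to find out how far.

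The approximation originates in [7, 8] and rests on the conditional martingale limit theorem of Crimaldi [3]. It has since been extended beyond martingale predictive rules [1, 6]. In [6] it is applied to transformers and other rates are allowed, but a positive definite limit of the rescaled squared updates is still required. Known negative results concern sequences that are only asymptotically exchangeable [4], or frequentist calibration of a misspecified predictive rule [10]. Our examples are exactly exchangeable, and coverage is evaluated under the law that generates the predictions.

Irregular behaviour under singular priors is not itself new. Berti, Crimaldi, Pratelli and Rigo [2] single out this case for binary data, and Wu and Verdú [13] show that the rescaled Bayes risk oscillates for a Cantor prior in Gaussian noise. We know of no earlier coverage guarantee for (1.1) that holds for all priors.

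### 1.1 Main results and overview

Section 2 gives a bound valid for every exchangeable sequence. Sections 3 and 4 concern the long-run coverage

$$
\bar\Gamma_N(z)=\frac1{\log N}\sum_{n=1}^N\frac{\Gamma_n(z)}n ,
$$

which gives the same weight to each doubling of the sample size. Let $c_k(z)$ be the infimum of $E(\liminf_N\bar\Gamma_N(z))$ over all exchangeable sequences with $k$ possible values. We show that, for a universal constant $z_0$,

$$
c_2(z)=\tfrac12\quad(z\ge z_0),\qquad\qquad c_3(z)=0\quad(z>0).
$$

We do not compute $z_0$. For every $z$, we prove that $\frac12-\frac3{2z^2}\le c_2(z)\le\frac12$. Proofs are given in the Supplement.

### 1.2 Preliminaries and notation

We write $E_n$ for expectation given $X_1,\dots,X_n$, and set

$$
\tilde\theta=\tilde F(t),\qquad Y_n=\mathbf 1(X_n\le t),\qquad M_n=P_n(t)=E_n(\tilde\theta),\qquad R_n=E_n(\tilde\theta-M_n)^2 .
$$

Let $W_n=nV_n$ and $h_n=\sqrt{V_n/n}=\sqrt{W_n}/n$. The prior and posterior laws of $\tilde\theta$ are $\pi$ and $\pi_n$. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. In almost sure statements, constants may depend on the sample path.

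## 2. A bound for every exchangeable sequence

Under exchangeability, $E_n((\tilde\theta-M_n)Y_{n+1})=E_n((\tilde\theta-M_n)\tilde\theta)$. This gives the elementary identity

$$
R_n=E_n(\Delta_{n+1}Y_{n+1}).\tag{2.1}
$$

Thus posterior uncertainty forces the predictions to move on average. The next result turns this into a statement about the updates actually observed.

**Theorem 2.1.** *For every exchangeable real-valued sequence, every $t$ and every $n\ge2$,*

$$
E\left(\frac{\sqrt{nR_n}}{(V_n+1/n)^{1/4}}\right)\le2 .
$$

*If the exponent $1/4$ is replaced by a larger one, the left-hand side tends to infinity for some three-valued exchangeable sequence.*

By Markov's inequality, the interval $P_n(t)\pm z(V_n+1/n)^{1/4}/\sqrt n$ contains $\tilde F(t)$ with $\mathbb P$-probability at least $1-2/z$. Moreover, on the event that some update is nonzero, $W_n$ is eventually bounded away from zero. On this event,

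$$
|\tilde F(t)-P_n(t)|=O_{\mathbb P}(n^{1/4})\sqrt{V_n/n}.\tag{2.2}
$$

So the interval (1.1) can be too short by at most a factor of order $n^{1/4}$.

## 3. Binary sequences

In this section $X_n\in\{0,1\}$ and $0<t<1$. We first describe a prior for which the interval fails half of the time.

**Example 3.1** (*A lacunary prior*). Let $\xi_1,\xi_2,\dots$ be independent fair signs, and

$$
\tilde\theta=\frac12+\sum_{k\ge1}\xi_k\,n_k^{-1/2},\qquad n_k=16^{k^2}.
$$

The sign $\xi_k$ is learned at sample sizes near $n_k$, and little else is learned before $n_{k+1}$. In between, the interval shrinks like $1/n$, while the remaining uncertainty stays near $n_{k+1}^{-1/2}$. The two meet near $\sqrt{n_kn_{k+1}}$, the midpoint on the logarithmic scale. $\square$

**Proposition 3.2.** *For the prior of Example 3.1, there is a deterministic set $J$ of sample sizes, of logarithmic density $1/2$, such that almost surely $\Gamma_n(z)\to0$ along $J$ for every $z$. In particular, $\limsup_N\bar\Gamma_N(z)\le1/2$.*

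Our main result is that, at high nominal levels, no prior does worse.

**Theorem 3.3.** *There is a universal constant $z_0$ such that, for every exchangeable binary sequence, almost surely:*

i) $\liminf_N\bar\Gamma_N(z)\ge\dfrac12-\dfrac3{2z^2}$ *for every $z>0$;*

ii) $\liminf_N\bar\Gamma_N(z)\ge\dfrac12$ *for every $z\ge z_0$.*

Informally, $h_n$ cannot decrease faster than $1/n$, yet it must come down to about $n^{-1/2}$. It therefore spends at least half of the logarithmic time shrinking. The theorem says that periods of undercoverage contribute nothing, on balance, to this decrease.

*Remark.* The obstacle in part ii) is that a martingale can lose its uncertainty slowly, through updates too small to make the interval cover. The proof shows that a binary posterior cannot sustain this behaviour. We construct a bounded functional of its shape that accumulates slow updates until they become fast.

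## 4. Sequences with more than two values

With a third value, predictions can also change because something has *not* been observed. Such changes have a constant sign, so they can add up to a large displacement while contributing little to $V_n$.

**Example 4.1** (*Learning from absent values*). Let $u_j=16^{-j}$, $d_j=u_j^{3/4}$ and $w_j=1/(j(j+1))$ for $j\ge1$. For a finite set $B$ of positive integers, put $u_B=\sum_{j\in B}u_j$ and $d_B=\sum_{j\in B}d_j$, and define

$$
F_B=\big(\tfrac12+d_B\big)\delta_0+\big(\tfrac12-d_B-u_B\big)\delta_1+\sum_{j\in B}u_j\delta_{x_j}.
$$

Take $t=1/2$ and $\tilde F=F_B$, with $B$ random. We consider two specifications.

(a) *Three values.* Let $x_j=2$ for all $j$, and fix $\varepsilon\in(0,1)$. Let $B=\emptyset$ with probability $1-\varepsilon$, and $B=\{j\}$ with probability $\varepsilon w_j$.

(b) *Countably many values.* Let $x_j=j+1$, and include each $j$ in $B$ independently with probability $w_j$. Then $B$ is almost surely finite. $\square$

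**Theorem 4.2.** *Both sequences of Example 4.1 satisfy $\mathbb P(X_1=t)=0$ and all the conditions (1.2), with $U=0$. Almost surely on $\{B=\emptyset\}$ in case* (a)*, and almost surely in case* (b)*,*

$$
\sqrt{V_n/n}\asymp\frac1n,\qquad P_n(t)-\tilde F(t)\asymp\frac1{n^{3/4}\log^2n}
$$

*for large $n$, and $\Gamma_n(z)\to0$ for every $z$.*

Thus positivity of $U$ cannot be dropped from [9, Proposition 2.6], even if one assumes exchangeability and asks only for some positive asymptotic coverage. The bound (2.2) is attained at every large $n$, up to a logarithmic factor.

*Discussion.* The failure is also frequentist. In case (b), let the data be i.i.d. from any one of the distributions $F_B$. Then, almost surely, $I_n(z)$ contains $F_B(t)$ for only finitely many $n$, although the posterior mass of $F_B$ tends to one.

## 5. Final remarks

Our results concern the statistic $V_n$, which uses only the realized predictions. If the rule can also be evaluated at hypothetical next observations, (2.1) gives the exact posterior variance, and Chebyshev's inequality gives valid intervals.

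We have not determined $c_2(z)$ at conventional levels. At $z=1.96$, our bounds place it between $0.10$ and $0.5$. It is also open whether Theorem 3.3 ii) extends to finite sample spaces when $\tilde F$ almost surely charges every point.

---

# Supplement

## A1. Preliminary results

Here the sequence is binary and $\pi$ is not a point mass. By Bayes' rule, whenever $0<M_n<1$,

$$
\Delta_{n+1}=\frac{R_n(Y_{n+1}-M_n)}{M_n(1-M_n)}.\tag{A1}
$$

In particular, $W_n\ge W_1>0$.

We compare the posterior with that of a Gaussian experiment. Let $\varphi(p)=2\arcsin\sqrt p$, and suppose that one observes $Z_\tau=\tau\varphi(\tilde\theta)+\beta_\tau$, where $\beta$ is an independent Brownian motion. The posterior is

$$
\pi^*_\tau(dp)\propto\exp\{\varphi(p)Z_\tau-\tau\varphi(p)^2/2\}\,\pi(dp).
$$

Let $M^*_\tau$ and $R^*_\tau$ be the mean and variance of $\varphi$ under $\pi_\tau^*$. For an integer $j\ge1$ and $\tau\ge j$, set

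$$
W^{(j)}_\tau=\frac1j+\int_j^\tau(xR_x^*)^2dx,\qquad q^{(j)}_\tau(z)=\pi^*_\tau\Big\{p:\ \tau|\varphi(p)-M^*_\tau|>z\sqrt{W_\tau^{(j)}}\Big\}.
$$

Call $\theta\in(0,1)$ *typical* if $\liminf_{x\downarrow0}\pi([\theta-x,\theta+x])/x>0$. By the differentiation theorem for measures, $\pi$-almost every point of $(0,1)$ is typical.

Fix a typical $\theta$ and condition both experiments on $\tilde\theta=\theta$. Write $\sigma^2=\theta(1-\theta)$ and $S_n=\sum_{m\le n}Y_m$. By the Komlós–Major–Tusnády theorem [11], the experiments can be coupled so that $S_n-n\theta-\sigma\beta_n=O(\log n)$ almost surely. We use this coupling in the next two lemmas.

Let $\ell_n(p)$ be the Bernoulli log-likelihood ratio of $p$ to $\theta$. Put $\delta_n=n^{-1/2}\log n$ and $\epsilon_n=n^{-1/2}\log^3n$.

**Lemma A1.** *Almost surely, uniformly in $\tau\in[n,n+1]$:*

i) *for $|p-\theta|\le2\delta_n$,*
$$
\ell_n(p)=\frac{(S_n-n\theta)(p-\theta)}{\sigma^2}-\frac{n(p-\theta)^2}{2\sigma^2}+O(\epsilon_n);
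$$

ii) *both $\pi_n$ and $\pi_\tau^*$ give mass $O(n^{-10})$ to $\{|p-\theta|>\delta_n\}$;*

iii) *$d\pi_\tau^*/d\pi_n=1+O(\epsilon_n)$ on $\{|p-\theta|\le\delta_n\}$.*

*Proof.* Eventually $|S_n-n\theta|$ and $|\beta_\tau|$ are at most $\sqrt{n\log n}$. Part i) is then Taylor's formula.

By i) and concavity, $\ell_n(p)\le-\log^2n$ for $|p-\theta|>\delta_n$ and large $n$. The Gaussian log-likelihood ratio is $x\beta_\tau-\tau x^2/2$, with $x=\varphi(p)-\varphi(\theta)$. It obeys the same bound because $|x|\ge2|p-\theta|$. Both log-likelihood ratios tend to zero on $\{|p-\theta|\le1/n\}$, a set of prior mass at least $c/n$. This proves ii).

For $|p-\theta|\le\delta_n$ we have $x=(p-\theta)/\sigma+O(\delta_n^2)$, and also $\sigma\beta_\tau=S_n-n\theta+O(\log n)$. Hence the two log-likelihood ratios differ by $O(\epsilon_n)$ there. Together with ii), this proves iii). $\square$

**Lemma A2.** *Almost surely there is an integer $j$ such that, for all $0<z'<z$ and uniformly in $\tau\in[n,n+1]$,*

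$$
1-\Gamma_n(z)\le q_\tau^{(j)}(z')+o(1).
$$

*Proof.* Let $n'=n-\lceil n^{2/5}\rceil$. For $n'\le m\le n$ and $|p-\theta|\le2\delta_n$, we have $\ell_m(p)-\ell_n(p)=O(n^{2/5}\delta_n)=o(1)$. Write each variance as half the mean squared difference of two independent draws. Lemma A1 then gives

$$
R_m=(1+o(1))R_n+O(n^{-10}),\qquad \sigma^2R_x^*=(1+o(1))R_n+O(n^{-10}),
$$

uniformly in $m\in[n',n]$ and $x\in[n',n+1]$.

By Hoeffding's inequality and the Borel–Cantelli lemma, the average of $(Y_m-\theta)^2$ over $n'<m\le n$ tends to $\sigma^2$. Since $M_n\to\theta$, (A1) yields

$$
\begin{aligned}
W_n-W_{n'}&=(1+o(1))\,\sigma^{-2}n^{12/5}R_n^2+O(n^{-7})\\
&=(1+o(1))\,\sigma^2\int_{n'+1}^{n+1}(xR_x^*)^2dx+O(n^{-7}).
\end{aligned}\tag{A2}
$$

If $\int_1^\infty(xR^*_x)^2dx=\infty$, summing (A2) along $n,n',(n')',\dots$ gives $W_n\sim\sigma^2W^{(1)}_{n+1}$. Otherwise, choose $j$ so large that $\sigma^2W_\infty^{(j)}\le W_1$. In both cases, for some $j$,

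$$
h_n\ge(1-o(1))\,\sigma\sqrt{W^{(j)}_\tau}\big/\tau,\qquad\tau\in[n,n+1].\tag{A3}
$$

It remains to compare the centres. The first line of (A2) and $W_n\ge W_1$ give $W_n\ge c(1+n^{12/5}R_n^2)\ge cn^{6/5}R_n$. Hence $\epsilon_n\sqrt{R_n}=O(\epsilon_nn^{2/5}h_n)=o(h_n)$. For $|p-\theta|\le\delta_n$, Lemma A1 now gives

$$
\begin{aligned}
\sigma(\varphi(p)-M_\tau^*)&=\int(p-p')(1+O(\epsilon_n))\,\pi_n(dp')+O(n^{-10})\\
&=(1+o(1))(p-M_n)+o(h_n).
\end{aligned}
$$

By (A3), for large $n$, every such $p$ outside $I_n(z)$ belongs to the set defining $q^{(j)}_\tau(z')$. Parts ii) and iii) of Lemma A1 complete the proof. $\square$

## A2. Proofs for Section 2

*Proof of Theorem 2.1.* Let $k=\lceil n/2\rceil$, $l=n-k\ge n/3$ and $T=\sum_{m=k}^{n-1}R_m$. We use the convention $0/0=0$. Since $(R_m)$ is a nonnegative supermartingale, $E(R_n/R_m)\le1$ for $m<n$. By the inequality between harmonic and arithmetic means,

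$$
\xi:=\frac{lR_n}T\le\frac1l\sum_{m=k}^{n-1}\frac{R_n}{R_m},\qquad\text{so}\qquad E\xi\le1 .
$$

By (2.1), $Q=\sum_{m=k}^{n-1}\{R_m-\Delta_{m+1}(Y_{m+1}-\frac12)\}$ is a sum of martingale differences. Comparing $M_k$ with the sample mean gives $ER_k\le1/(4k)$. Therefore

$$
EQ^2\le\frac14\sum_{m>k}E\Delta_m^2=\frac14ER_k\le\frac1{8n}.
$$

By the Cauchy–Schwarz inequality, $\sum_{m=k+1}^n|\Delta_m|\le\{W_n(1/k-1/n)\}^{1/2}\le\sqrt{V_n}$. Hence $T\le\frac12\sqrt{V_n}+|Q|$, and

$$
nR_n\le3\xi T\le3\xi\big(\tfrac12+\sqrt n|Q|\big)(V_n+1/n)^{1/2}.
$$

A second application of Cauchy–Schwarz bounds the expectation in the theorem by $\{3(\frac12+8^{-1/2})\}^{1/2}<2$.

For the last assertion, consider Example 4.1(a) on $\{B=\emptyset\}$. Section A4 shows that $V_n=O(1/n)$, that $M_n-\tilde\theta\asymp n^{-3/4}\log^{-2}n$, and that the posterior mass of $\{B=\emptyset\}$ tends to one. Thus $\sqrt{nR_n}\ge cn^{-1/4}\log^{-2}n$, and Fatou's lemma applies. $\square$

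## A3. Proofs for Section 3

*Proof of Proposition 3.2.* Let $L_k=\log n_{k+1}$, and let $J$ be the set of integers in the intervals

$$
J_k=\big[L_k^4\sqrt{n_kn_{k+1}},\ n_{k+1}/L_k^2\big].
$$

For large $k$, the logarithmic length of $J_k$ is $\frac12\log(n_{k+1}/n_k)-6\log L_k$. Since $\log n_k=k^2\log16$, the set $J$ has logarithmic density $1/2$.

Fix a typical $\theta$ and a large $k$. Let $A_k$ be the set of support points whose first $k$ signs agree with those of $\theta$. The prior on $A_k$ is symmetric about a centre, and every point of $A_k$ is at distance $(1+o(1))n_{k+1}^{-1/2}$ from this centre. All other support points are at distance at least $n_k^{-1/2}$ from $\theta$.

Lemma A1 ii) gives $R_m=O(m^{-1}\log^2m)$. For $n_kL_k^3\le m\le n_{k+1}$, it also gives $\pi_m(A_k^c)=O(n_k^{-10})$, and hence $R_m=O(1/n_{k+1})$. By (A1), $|\Delta_{m+1}|\le5R_m$. Therefore, for $n\in J_k$,

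$$
W_n\le C\big(n_kL_k^7+n^3/n_{k+1}^2\big),\qquad\text{so}\qquad n_{k+1}h_n^2\le C/L_k\to0 .
$$

For these $n$, Lemma A1 i) gives $\sup_{A_k}|\ell_n|\to0$. Thus $M_n$ is within $o(n_{k+1}^{-1/2})$ of the centre of $A_k$. It follows that $I_n(z)$ is eventually disjoint from $A_k$, while $\pi_n(A_k)\to1$. $\square$

To prove Theorem 3.3, we first treat the Gaussian experiment of Section A1, now under its Bayesian joint law. Fix $j$, use the time $s=\log\tau$, and write $q=q_\tau^{(j)}(z)$.

**Proposition A3.** *There is a universal constant $z_1$ such that, almost surely on $\{0<\tilde\theta<1\}$,*

$$
\limsup_{S\to\infty}\frac1S\int_{\log j}^Sq\,ds\le
\begin{cases}\frac12+\frac3{2z^2}&\text{for } z>0,\\[2pt] \frac12&\text{for } z\ge z_1.\end{cases}
$$

*Proof.* **Step 1: dynamics.** Let $y=\sqrt\tau(\varphi(p)-M_\tau^*)$, and let $\langle\cdot\rangle$ denote integration with respect to $\pi_\tau^*$. Set

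$$
\rho=\langle y^2\rangle,\qquad v=W_\tau^{(j)}/\tau,\qquad\omega=\rho^2/v .
$$

Then $\langle y\rangle=0$, $q=\langle\mathbf 1(|y|>z\sqrt v)\rangle$ and $d\log v=(\omega-1)ds$.

The innovation process $Z_\tau-\int_0^\tau M_x^*dx$ is a Brownian motion in the filtration of the observations [12]. Let $\mathsf B$ be its version in logarithmic time, and let $L=d\pi_\tau^*/d\pi$. Itô's formula gives the usual filtering equations, also known from stochastic localization [5]:

$$
dL=Ly\,d\mathsf B,\qquad dy=\tfrac12y\,ds-\rho\,d\mathsf B .
$$

For an Itô process $A$, write $dA=\mathcal DA\,ds+\mathcal SA\,d\mathsf B$. Since $\varphi$ is bounded, we may integrate over $p$ by the stochastic Fubini theorem. For smooth $f$ this gives

$$
\mathcal D\langle f\rangle=(\tfrac12-\rho)\langle yf'\rangle+\tfrac12\rho^2\langle f''\rangle,\qquad
\mathcal S\langle f\rangle=\langle yf\rangle-\rho\langle f'\rangle .\tag{A4}
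$$

To bound the upper limit in the proposition by $\lambda$, it suffices to find an Itô process $\Psi$ with

$$
\mathcal D\Psi\ge q-\lambda,\qquad(\mathcal S\Psi)^2\le C\omega,\qquad\Psi\le C+C\log_+(v+\rho).\tag{A5}
$$

Indeed, on $\{0<\tilde\theta<1\}$, Lemma A1 ii) gives $\rho=O(s^2)$, and so $v=O(s^4)$. Hence $\Psi_S\le o(S)$ and $\int^S\omega\,ds=S+\log v_S+O(1)=O(S)$. The martingale part of $\Psi$ then has quadratic variation $O(S)$, so it is $o(S)$. Integrating the first inequality in (A5) gives the claim.

**Step 2: the bound for every $z$.** Let $u=y/\sqrt v$, so that $du=(1-\omega/2)u\,ds-\sqrt\omega\,d\mathsf B$. Define $f$ by $f(0)=0$ and $f'(u)=u/\max(z^2,u^2)$. Its derivative is Lipschitz and piecewise smooth, so Itô's formula applies. We have $|f'|\le1/z$ and $f''\ge-1/z^2$.

The quantity $k=\langle uf'(u)\rangle=\langle1\wedge(u^2/z^2)\rangle$ satisfies $q\le k\le1$ and $\rho k\le\omega/z^2$. Therefore

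$$
\mathcal D\langle f(u)\rangle=\big(1-\tfrac\omega2-\rho\big)k+\tfrac\omega2\langle f''(u)\rangle\ge q-\lambda\omega,\qquad\lambda=\tfrac12+\tfrac3{2z^2}.
$$

Thus $\Psi=\lambda\log v+\langle f(u)\rangle$ has $\mathcal D\Psi\ge q-\lambda$. Also,

$$
|\mathcal S\Psi|=\big|\sqrt v\langle uf(u)\rangle-\sqrt\omega\langle f'(u)\rangle\big|\le2\sqrt\omega/z .
$$

The last condition in (A5) follows from $f(u)\le\frac12+\frac12\log(1+u^2/z^2)$ and Jensen's inequality. This proves the first bound.

**Step 3: the spread of the posterior.** From here on, constants are universal. Let $y'$ be an independent posterior copy of $y$, and set

$$
a=\langle|y-y'|\rangle>0,\qquad\eta=\rho/a,\qquad r=a/\sqrt v .
$$

Then $\omega=r^2\eta^2$ and $\langle|y|\rangle\le a\le2\langle|y|\rangle$. Since $a^2\le2\rho$, we have $\rho\le2\eta^2$. By the inequalities of Markov and Chebyshev,

$$
q\le r/z,\qquad q\le\rho/(z^2v).\tag{A6}
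$$

Applying the product rule to $L(p)L(p')$ gives

$$
\frac{da}a=(\tfrac12+\gamma)ds+\nu\,d\mathsf B,\qquad\frac{dr}r=\big(1-\tfrac\omega2+\gamma\big)ds+\nu\,d\mathsf B ,\tag{A7}
$$

where $\gamma=\langle|y-y'|yy'\rangle/a$ and $\nu=\langle|y-y'|(y+y')\rangle/a$. Here $|\gamma|\le2\rho\le4\eta^2$ and $|\nu|\le2\eta$. Hence, for smooth nondecreasing $b$,

$$
\mathcal D\,b(\log r)\ge b'\cdot\big(1-\tfrac\omega2-6\eta^2\big)+\tfrac12b''\nu^2 .\tag{A8}
$$

The next step provides a process that compensates the term $6\eta^2$ when $r$ is large.

**Step 4: the shape of the posterior.** Define

$$
f_+(y)=\log\big(\tfrac23+\tfrac13e^y\big)-\tfrac y3,\qquad f_-(y)=f_+(-y).
$$

Both functions are smooth and convex, and

$$
f_\pm\asymp y^2\wedge|y|,\qquad yf_\pm'-f_\pm\asymp y^2\wedge1,\qquad|f_\pm'|\le|y|\wedge1 .
$$

Put $\kappa=\langle y^2\wedge1\rangle$, $e=\langle y^2\wedge|y|\rangle$ and $g=e/a\le1\wedge\eta$. Since $f_+(y)-f_-(y)=y/3+O(1)$, we have $y^2\le C(y^2\wedge1)+6y(f_+-f_-)$ for all $y$. Consequently,

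$$
\rho^2\le C\big(\kappa^2+\langle yf_+\rangle^2+\langle yf_-\rangle^2\big).\tag{A9}
$$

From $a\le2(\sqrt\kappa+e)$ and $\kappa\le1\wedge e$, we get $a\sqrt\kappa\le4e$. Thus $|\langle f_\pm'\rangle|\le\sqrt\kappa\le4g$.

Let $g_\pm=\langle f_\pm\rangle/a\asymp g$. By (A4), (A7) and $f_\pm''\ge0$,

$$
\begin{aligned}
\mathcal Sg_\pm&=\frac{\mathcal S\langle f_\pm\rangle}a-g_\pm\nu=\frac{\langle yf_\pm\rangle}a+O(g\eta),\\
\mathcal Dg_\pm&=\frac{\mathcal D\langle f_\pm\rangle-\nu\,\mathcal S\langle f_\pm\rangle}a-g_\pm\big(\tfrac12+\gamma-\nu^2\big)\ge\frac{\langle yf_\pm'-f_\pm\rangle}{2a}-C\eta^2 .
\end{aligned}
$$

We have used $|\langle yf_\pm\rangle|\le\rho$ and $0\le\langle yf'_\pm\rangle\le a$.

Now set $G=g_+^2+g_-^2\asymp g^2$. Then $G\le C(1\wedge\eta^2)$ and $|\mathcal SG|\le C\eta$. Since $g\ge\kappa/a$, (A9) gives

$$
\mathcal DG\ge\frac{c\kappa^2+\langle yf_+\rangle^2+\langle yf_-\rangle^2}{a^2}-Cg\eta^2\ge(c-Cg)\eta^2\ge(2c_1-\Lambda G)\eta^2
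$$

for suitable constants $c_1,\Lambda>0$.

By (A7), $\mathcal D(r^{-2})=\eta^2-2r^{-2}+O(r^{-2}\eta^2)$ and $\mathcal S(r^{-2})=O(r^{-2}\eta)$. Define

$$
H=G\,(1+\Lambda r^{-2}).
$$

In the product rule for $H$, the terms $-\Lambda G\eta^2$ and $\Lambda G\eta^2$ cancel. Using $G\le C(1\wedge\eta^2)$, we obtain $\mathcal DH\ge(2c_1-Cr^{-2})\eta^2$. So there is $r_0\ge2$ such that

$$
\mathcal DH\ge c_1\eta^2,\qquad0\le H\le C,\qquad|\mathcal SH|\le C\eta\qquad\text{when }r\ge r_0 .\tag{A10}
$$

**Step 5: large $r$.** Let $K\ge r_0^2$. Take a smooth nondecreasing $\chi$ with $\chi(\log r)=0$ for $r\le\sqrt K$ and $\chi(\log r)=1$ for $r\ge K$, such that $|\chi'|+|\chi''|\le C/\log K$. Put $\Psi_1=(6/c_1)H\chi(\log r)$. Since $\eta^2\le\omega$ for $r\ge1$, (A8) and (A10) give

$$
\mathcal D\Psi_1\ge6\eta^2\,\mathbf 1(r\ge K)-\frac C{\log K}\,\omega\,\mathbf 1(r<K),
$$

with $C$ independent of $K$. Fix $K$ so that $C/\log K\le1/4$.

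Take a smooth convex $b$ such that, as functions of $\log r$, we have $b=0$ for $r\le K$, $b'=\frac12$ for $2K\le r\le3K$, and $b'=1$ for $r\ge4K$. Put $\Psi_2=\frac12\log v+b(\log r)$. By (A8),

$$
\mathcal D\Psi_2\ge-\tfrac12+b'+\tfrac12(1-b')\omega-6b'\eta^2 .
$$

Adding the two inequalities,

$$
\mathcal D(\Psi_1+\Psi_2)\ge-\tfrac12+b'+\tfrac14\omega\,\mathbf 1(r\le3K).\tag{A11}
$$

**Step 6: small $r$.** Let $w=1/(1+v)$, so that $dw=w(1-w)(1-\omega)ds$. Take a smooth $\psi$ equal to $1$ on $[0,2K]$ and to $0$ on $[3K,\infty)$. Put $\Psi_3=4\psi(r)(1+r)w$.

We have $\gamma\ge-2\rho\ge-\frac12-2\rho^2$ and $w\rho^2\le\omega$. For $r\le2K$, (A7) therefore gives

$$
\mathcal D\Psi_3\ge2rw+4w(1-w)-C\omega .
$$

Let $z\ge1$. If $v\le1$, then (A6) gives $zq\le2rw$. If $v>1$, it gives

$$
zq\le\rho/v\le\tfrac12(\omega+1/v)\le\tfrac12\omega+2w(1-w).
$$

Hence $\mathcal D\Psi_3\ge zq-C\omega$ for $r\le2K$. For $2K\le r\le3K$, (A7) gives $|\mathcal D\Psi_3|\le C(1+\omega)$.

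Finally, let $\Psi=\Psi_1+\Psi_2+\Psi_3/z$. For $z$ above a universal constant $z_1$, (A11) and (A6) give

$$
\mathcal D\Psi+\tfrac12\ \ge\
\begin{cases}
q+(\frac14-C/z)\,\omega\ge q,&r\le2K,\\[2pt]
\frac14\ge4K/z\ge q,&2K<r\le4K,\\[2pt]
1\ge q,&r>4K.
\end{cases}
$$

The diffusion coefficients of $\Psi_1$ and $\Psi_2$ are $O(\eta)$ and vanish for $r<1$, and that of $\Psi_3$ is $O(r\eta)$. All three are thus $O(\sqrt\omega)$. The processes $\Psi_1$ and $\Psi_3$ are bounded, and $\Psi_2\le\log\max(\sqrt v,a)\le\frac12\log(v+2\rho)$. So (A5) holds with $\lambda=\frac12$. $\square$

*Proof of Theorem 3.3.* If $\pi$ is a point mass, then $\Gamma_n(z)=1$. Suppose it is not.

If $\pi(\{0\})>0$, then on $\{\tilde\theta=0\}$ dominated convergence gives

$$
nM_n\le\frac1{\pi(\{0\})}\int np(1-p)^n\,\pi(dp)\to0 .
$$

Thus $E_n|\tilde\theta-M_n|\le2M_n=o(h_n)$, and $\Gamma_n(z)\to1$. The event $\{\tilde\theta=1\}$ is treated in the same way.

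By Fubini's theorem, for $\pi$-almost every $\theta\in(0,1)$, Proposition A3 holds almost surely given $\tilde\theta=\theta$, simultaneously for all $j$ and all rational $z$. Fix such a typical $\theta$. Summing Lemma A2 with weights $1/n$ gives, for some $j$ and every rational $z'<z$,

$$
\limsup_N\big(1-\bar\Gamma_N(z)\big)\le\limsup_N\frac1{\log N}\int_j^Nq_\tau^{(j)}(z')\,\frac{d\tau}\tau .
$$

Letting $z'\uparrow z$ proves i), and proves ii) with $z_0=z_1+1$. These conclusions involve only the Bernoulli sequence, so we can integrate them over $\theta$. $\square$

## A4. Proofs for Section 4

*Proof of Theorem 4.2.* **The posterior.** Condition on $B=B_0$, where $B_0=\emptyset$ in case (a) and $B_0$ is any finite set in case (b). For large $n$, all the values $x_j$ with $j\in B_0$ have appeared. The posterior is then carried by sets $B_0\cup D$ with $D\cap B_0=\emptyset$.

Let $p_i=F_{B_0}(\{i\})\ge1/4$, and let $N_i$ count the observations equal to $i$, for $i=0,1$. The likelihood ratio of $B_0\cup D$ to $B_0$ is

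$$
L_n(D)=\Big(1+\frac{d_D}{p_0}\Big)^{N_0}\Big(1-\frac{d_D+u_D}{p_1}\Big)^{N_1}.
$$

If $\min D=j$, then $d_j\le d_D\le2d_j$ and $u_j\le u_D\le2u_j$. Almost surely $N_i/p_i=n+O(\sqrt n\log n)$, and uniformly in $j$,

$$
d_j\sqrt n\log n=(nu_j)^{3/4}n^{-1/4}\log n=o(1)(1+nu_j).
$$

We use $\log(1+x)\le x$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. For large $n$ and all $D$ with $\min D=j$, these give

$$
L_n(D)\le2e^{-nu_j/2},\qquad\text{and}\qquad L_n(D)\ge e^{-3}\ \text{ if }nu_j\le1 .
$$

By dominated convergence, the posterior mass of $B_0$ tends to one.

For $j\notin B_0$, the sets with $\min D=j$ have total prior mass of order $j^{-2}$. Hence, for each fixed $\alpha>0$,

$$
E_n(u_D^\alpha)\asymp n^{-\alpha}\log^{-2}n .\tag{A12}
$$

The upper bound follows by summing $j^{-2}u_j^\alpha e^{-nu_j/2}$. The lower bound follows by keeping the first $j$ with $nu_j\le1$. Since $d_D\asymp u_D^{3/4}$, we obtain

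$$
M_n-\tilde\theta=E_n(d_D)\asymp n^{-3/4}\log^{-2}n .
$$

**The realized updates.** If $X_{n+1}=x$, Bayes' rule gives

$$
\Delta_{n+1}=\frac{\operatorname{Cov}_n\big(d_D,\ F_{B_0\cup D}(\{x\})\big)}{P_n(\{x\})}.
$$

For $x\in\{0,1\}$, its absolute value is at most $8E_n(d_D^2)=O(n^{-3/2}\log^{-2}n)$. For $x=x_j$ with $j\in B_0$, it is zero. No other value occurs, so $\sum_nn^2\Delta_n^2<\infty$. The sum is positive, because observing $0$ produces the update $R_n/M_n>0$. Hence $h_n\asymp1/n$.

The interval therefore eventually excludes $F_{B_0}(t)$, whose posterior mass tends to one. Thus $\Gamma_n(z)\to0$.

**The third condition in (1.2).** By Jensen's inequality and (A12), the values outside the support of $F_{B_0}$ contribute at most

$$
E_n\big(u_D(d_D-E_nd_D)^2\big)=O(n^{-5/2})
$$

to $E_n(\Delta_{n+1}^2)$. The other values contribute $O(n^{-3})$.

It remains to consider $B=\{j\}$ in case (a). This $F_B$ is isolated among the possible distributions on $\{0,1,2\}$. The likelihood ratios of the others therefore decay exponentially and uniformly, and so does $R_n\ge E_n(\Delta^2_{n+1})$. Thus the third condition holds almost surely with $U=0$.

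**The moment conditions.** For any statistic $\hat\theta_n$ of the first $n$ observations, $\|\tilde\theta-M_n\|_4\le2\|\tilde\theta-\hat\theta_n\|_4$.

In case (b), take $\hat\theta_n=\frac12+\sum_jd_j\mathbf 1(x_j\text{ has appeared})$. Then

$$
\|\tilde\theta-\hat\theta_n\|_4\le\sum_jd_je^{-nu_j/4}\le Cn^{-3/4}.
$$

In case (a), let $N_2$ count the observations equal to $2$. Let $\hat u$ be a point of $\{0,u_1,u_2,\dots\}$ nearest to $N_2/n$, and take $\hat\theta_n=\frac12+\hat u^{3/4}$. With $\lambda=nu_B$,

$$
|\tilde\theta-\hat\theta_n|^4\le|\hat u-u_B|^3\le8n^{-3}|N_2-\lambda|^3\,\mathbf 1(|N_2-\lambda|\ge\lambda/4).
$$

Given $B$, the right-hand side has mean at most $Cn^{-3}$. For $\lambda\le1$ this holds because the binomial moments are bounded. For $\lambda>1$ it follows from $E(|N_2-\lambda|^6\mid B)\le C\lambda^3$.

In both cases, Burkholder's inequality gives

$$
\sum_{m>n}E\Delta_m^4\le E\Big(\sum_{m>n}\Delta_m^2\Big)^2\le C\,E(\tilde\theta-M_n)^4\le Cn^{-3}.
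$$

Summing over dyadic blocks proves the second condition in (1.2). The first follows from $E(\sup_n\sqrt n|\Delta_n|)\le(\sum_nn^2E\Delta_n^4)^{1/4}$. $\square$

## References

[1] Battiston, M. and Cappello, L. (2026). Limit theorems for almost conditionally identically distributed random variables. arXiv:2611.28967.

[2] Berti, P., Crimaldi, I., Pratelli, L. and Rigo, P. (2009). Rate of convergence of predictive distributions for dependent data. *Bernoulli* **15** 1351–1367.

[3] Crimaldi, I. (2009). An almost sure conditional convergence result and an application to a generalized Pólya urn. *Int. Math. Forum* **4** 1139–1156.

[4] Dreassi, E., Leisen, F., Pratelli, L. and Rigo, P. (2026). Some cautionary tales about Bayesian predictive inference. arXiv:2607.19206.

[5] Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* **23** 532–569.

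[6] Fortini, S., Ng, K., Petrone, S., Rousseau, J. and Wei, S. (2026). Uncertainty decomposition for Bayes-filtered transformers via Bayesian predictive inference. arXiv:2602.04596.

[7] Fortini, S. and Petrone, S. (2020). Quasi-Bayes properties of a procedure for sequential learning in mixture models. *J. R. Stat. Soc. Ser. B* **82** 1087–1114.

[8] Fortini, S. and Petrone, S. (2023). Prediction-based uncertainty quantification for exchangeable sequences. *Philos. Trans. R. Soc. A* **381** 20220142.

[9] Fortini, S. and Petrone, S. (2024). Exchangeability, prediction and predictive modeling in Bayesian statistics. arXiv:2402.10126.

[10] Frazier, D. T. and Wang, H. (2026). Concentration and calibration in predictive Bayesian inference. arXiv:2605.00455.

[11] Komlós, J., Major, P. and Tusnády, G. (1975, 1976). An approximation of partial sums of independent RV's, and the sample DF. I, II. *Z. Wahrsch. Verw. Gebiete* **32** 111–131; **34** 33–58.

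[12] Liptser, R. S. and Shiryaev, A. N. (2001). *Statistics of Random Processes I*, 2nd ed. Springer, Berlin.

[13] Wu, Y. and Verdú, S. (2011). MMSE dimension. *IEEE Trans. Inform. Theory* **57** 4857–4879.
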